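# On the Eigenvalues That a Control Lyapunov Function Can Assign to Undesirable Equilibria of CLF-CBF Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program (QP) that combines a control Lyapunov function (CLF) with control barrier functions (CBFs) can create undesirable equilibria on the boundary of the safe set. Reis and Aguiar proposed a stability test for these points and asked whether the CLF can be chosen so that none of them is stable. We show that their test can fail in both directions, and we determine exactly how the linearization depends on the CLF. We treat smooth control-affine systems whose drift is zero or decreases the CLF. At the equilibrium, the active barrier constraints must be independent and have positive multipliers, which is automatic for disjoint boundaries. We find all spectra obtainable with a given value and gradient of the CLF. At a nondegenerate equilibrium that violates an explicit symmetry relation, every such spectrum with the original sign of the determinant is reached by an arbitrarily $C^1$-small change of the CLF that creates no equilibrium. For input matrices of constant rank, we characterize the exponentially stable equilibria that such small changes cannot make linearly unstable. Under compactness and nondegeneracy assumptions on the barriers, this decides when CLFs with only linearly unstable undesirable equilibria are dense. They are dense for every underactuated, controllable, Hurwitz linear system with disjoint ellipsoidal obstacles given by strict CBFs. The CLFs constructed are generally not quadratic, and they do not guarantee convergence to the goal.

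## 1 Introduction

A safety-critical controller must keep the state inside a prescribed set while bringing it to a goal. The first requirement is commonly encoded by CBFs and the second by a CLF [2]. The controller of [1] enforces both through a QP in which only the CLF constraint may be relaxed. Where the two requirements conflict, the system may come to rest far from the goal.

This effect was identified in [16], where stable boundary equilibria of an integrator were related to the curvatures of the CLF and CBF level sets. In [19], a preliminary feedback was used to remove the undesirable interior equilibria, but boundary equilibria remain in general.

The starting point of this paper is the work of Reis and Aguiar [15] on nonlinear control-affine systems. Its main theorem [15, Theorem 3] decides the stability of a boundary equilibrium from the sign of a quadratic form on the tangent space of the boundary. The test was carried over to intersecting boundaries in [17]. In [15], a CLF is called *compatible* with a barrier if it produces no stable undesirable equilibrium, and the question is raised whether such a CLF can be found. That question is studied there for quadratic CLFs and CBFs, for linear or driftless full-rank systems, and for one barrier at a time, through a nonconvex program whose feasibility is not established.

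Related results are known for safety filters, which have no CLF constraint. In [5], the stability of undesirable equilibria was shown to be independent of the CBF within an equivalence class. In [14], the eigenvalues of the active modes of a linear system with affine constraints were identified with invariant zeros; see also [6] for the role of zero dynamics. Planar linear systems were analyzed in [12], which shows that an underactuated system with an elliptical obstacle has a single undesirable equilibrium, a saddle. It also gives a nonconvex obstacle that produces a stable equilibrium for every stabilizing nominal controller. These works do not determine which spectra can be reached by changing the CLF alone, with the plant, the barriers and the QP parameters fixed.

This paper makes the following contributions, for smooth data and CLFs that are admissible in the sense of Definition 1.

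i) We show that the test of [15, 17] is incorrect as stated (Example 1) and use the eigenvalue test in its place. At any regular boundary equilibrium, we find every spectrum produced by a CLF with a given value and gradient. At nondegenerate, nonreciprocal equilibria, we find which nondegenerate spectra are reached by small local changes that preserve the set of equilibria (Section 4, Theorem 1).

ii) For input matrices of constant rank, we give a necessary and sufficient condition for a $C^1$-small change of the CLF to make a nondegenerate regular equilibrium linearly unstable. The obstruction, which we call rigidity, does not involve the CLF (Section 5.1).

iii) For nonlinear systems with nonzero drift and compact, disjoint, strict barriers without invariant zeros at the origin, we characterize when CLFs strictly compatible with all barriers at once are dense (Section 5.2).

iv) We evaluate this criterion for all controllable Hurwitz linear systems with disjoint ellipsoidal obstacles given by strict CBFs (Section 5.3).

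## 2 Preliminaries

### 2.1 Notation

Smooth means $C^\infty$. The real symmetric $d\times d$ matrices form the space $\mathcal S^d$. The range and the pseudoinverse of a matrix $G$ are $\operatorname{Im}G$ and $G^+$. The Jacobian of a map $F$ is $\partial F$, and $L_gV=\nabla V^{\mathsf T}g$. We write $\|\phi\|_{C^1}=\sup|\phi|+\sup\|\nabla\phi\|$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$.

### 2.2 Majorization

For $b,\omega\in\mathbb R^\nu$, write $b\prec_w\omega$ if, for each $j$, the sum of the $j$ largest entries of $b$ is at most the corresponding sum for $\omega$. Write $b\prec\omega$ if the total sums are also equal. We use three classical facts [11, 9.B.1, 9.B.2, 5.A.9].

- **(M1)** The diagonal $w$ of a Hermitian matrix with eigenvalues $\omega$ satisfies $w\prec\omega$.
- **(M2)** If $w\prec\omega$, some real symmetric matrix has diagonal $w$ and eigenvalues $\omega$.
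- **(M3)** If $b\prec_w\omega$, there is $w\prec\omega$ with $b\le w$ entrywise.

For a real polynomial $\psi$ of degree $r$, let $\iota(\psi)$ be the vector of the $\lfloor r/2\rfloor$ largest imaginary parts of its roots, counted with multiplicity. These are nonnegative. For a real matrix, $\iota$ refers to its characteristic polynomial.

### 2.3 The CLF-CBF Controller

We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n, \tag{1}$$
with goal $x_0$ and safe set $\mathcal C=\{x:h_i(x)\ge0,\ i=1,\dots,N\}$. Put $G=gg^{\mathsf T}$. For a fixed $p>0$, the input $u^\star(x)$ is obtained from
$$
\begin{aligned}
\min_{u,\delta}\quad&\tfrac12\|u\|^2+\tfrac12p\delta^2\\
\text{s.t.}\quad&L_fV+L_gV\,u+\gamma(V)\le\delta,\\
&L_fh_i+L_gh_i\,u+\alpha(h_i)\ge0,\quad i=1,\dots,N.
\end{aligned}\tag{2}
$$
The closed-loop field $f_{cl}=f+gu^\star$ is defined wherever (2) is feasible. An *undesirable equilibrium* is a zero of $f_{cl}$ in $\mathcal C\setminus\{x_0\}$. The following assumption holds throughout.

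**Assumption 1.** The maps $f,g,h_i,\alpha$ are smooth, and $h_i(x_0)>0$ for all $i$. The function $\alpha$ is of extended class $\mathcal K_\infty$ with $\alpha'(0)>0$. The function $\gamma$ is of class $\mathcal K$ on $[0,\infty)$ and smooth on $(0,\infty)$.

**Definition 1 (Admissible CLF).** A *CLF* is a continuous function $V$, positive definite about $x_0$ and smooth away from $x_0$, such that $\inf_u(L_fV+L_gV\,u)\le-\gamma(V)$ for $x\ne x_0$. It is *admissible* if either $L_fV<0$ for all $x\ne x_0$, or $f\equiv0$.

The first alternative is [15, Assumption 3], which is arranged there by the preliminary feedback of [19]. The second covers the driftless systems of [15].

We use the transformed CLF $\overline V=\int_0^V\gamma(\tau)\,d\tau$ of [15]. The map $V\mapsto\overline V$ is a diffeomorphism of $(0,\infty)$, so a perturbed CLF $V_\phi$ can be specified by
$$p\overline V_\phi=p\overline V+\phi. \tag{3}$$

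**Remark 1.** Let $V$ be admissible, and fix a compact subset of $\{x\neq x_0:L_gV\ne0\}$. If $\phi$ is smooth, is supported in this set and has small enough $C^1$ norm, then $V_\phi$ is admissible. Indeed, on that set the conditions $V>0$, $L_gV\ne0$ and, when $f\not\equiv0$, $L_fV<0$ persist. On compact sets not containing $x_0$, $C^1$-smallness of $\phi$ and of $V_\phi-V$ are equivalent.

## 3 Equilibrium Points and Boundary Dynamics in the CLF-CBF Framework

This section puts the closed loop in a form that isolates the role of the CLF. The first statement is essentially contained in [15, 17, 19].

**Proposition 1 (Equilibrium Points).** *Let $V$ be admissible, let $x\in\mathcal C\setminus\{x_0\}$, and let $I=\{i:h_i(x)=0\}$. Then $x$ is an equilibrium if and only if there are $\lambda_i\ge0$ with*
$$f_I(x,\lambda):=f-pG\nabla\overline V+\sum_{i\in I}\lambda_iG\nabla h_i=0. \tag{4}$$
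*In that case $L_gV\ne0$ and $\sum_{i\in I}\lambda_iL_gh_i\ne0$ at $x$. In particular, $I\neq\emptyset$.*

**PROOF.** The cost in (2) is strictly convex and the constraints are affine, so the KKT conditions characterize the minimizer. They give $u=g^{\mathsf T}(\sum_i\lambda_i\nabla h_i-\lambda_0\nabla V)$ and $\delta=\lambda_0/p$. In terms of $v=f+gu$, they read
$$
\begin{gathered}
v=f-\lambda_0G\nabla V+\sum_i\lambda_iG\nabla h_i,\qquad
\lambda_0=p\max\{0,\gamma(V)+\nabla V^{\mathsf T}v\},\\
\min\{\lambda_i,\ \nabla h_i^{\mathsf T}v+\alpha(h_i)\}=0,\qquad i=1,\dots,N.
\end{gathered}\tag{5}
$$
Setting $v=0$ gives (4). Multiplying (4) by $\nabla V^{\mathsf T}$ gives
$$\Big\langle L_gV,\sum_{i\in I}\lambda_iL_gh_i\Big\rangle=p\gamma(V)\|L_gV\|^2-L_fV,$$
and the right side is positive by admissibility. $\square$

**Definition 2 (Regular Equilibrium).** An undesirable equilibrium is *regular* if the vectors $L_gh_i$, $i\in I$, are linearly independent there and all the multipliers in (4) are positive.

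By Proposition 1, every undesirable equilibrium is regular when the boundaries $\{h_i=0\}$ are disjoint, as they are in [15].

Fix $I$, and let $k=|I|$, $d=n-k$ and $\Sigma=\{x:h_i(x)=0,\ i\in I\}$. Let $U(x)$ have columns $\nabla h_i$, $i\in I$. Wherever $g^{\mathsf T}U$ has rank $k$, define
$$
\begin{aligned}
\Pi&=I_n-GU(U^{\mathsf T}GU)^{-1}U^{\mathsf T},&G_*&=\Pi G,\\
R&=I_n+pG_*\nabla V\nabla V^{\mathsf T},&F&=\Pi f-pG_*\nabla\overline V.
\end{aligned}\tag{6}
$$
The matrix $\Pi$ projects onto $\mathcal T=\ker U^{\mathsf T}$, the tangent space of $\Sigma$, and $\Pi GU=0$. We have $G_*=g\Pi_0g^{\mathsf T}$, where $\Pi_0$ is the orthogonal projection onto $\ker U^{\mathsf T}g$. Hence $G_*$ is symmetric positive semidefinite, with range
$$\mathcal D=\mathcal T\cap\operatorname{Im}g,\qquad r:=\dim\mathcal D=\operatorname{rank}g-k.$$
Moreover, $\det R=1+p\nabla V^{\mathsf T}G_*\nabla V>0$, and $R$ preserves $\mathcal T$ and $\mathcal D$. The matrix
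$$R^{-1}G_*=G_*-\frac{p\,G_*\nabla V\nabla V^{\mathsf T}G_*}{1+p\nabla V^{\mathsf T}G_*\nabla V} \tag{7}$$
is symmetric with range $\mathcal D$, and it is positive semidefinite by the Cauchy–Schwarz inequality.

**Lemma 1 (Boundary Dynamics).** *Let $x_e$ be a regular equilibrium for an admissible $V$. There is a closed ball $\mathcal B$ about $x_e$ with the following property. If $\phi$ is smooth and small enough in $C^1(\mathcal B)$, then the QP for $V_\phi$ is feasible on $\mathcal B$, its closed loop is smooth there, and $\dot h_i=-\alpha(h_i)$ for $i\in I$. On $\Sigma\cap\mathcal B$,*
$$R_\phi f_{cl}=F-G_*\nabla\phi, \tag{8}$$
*where $R_\phi$ is the matrix $R$ formed with $V_\phi$. The equilibria in $\mathcal B$ are the zeros of the right side on $\Sigma$, and all of them are regular.*

**PROOF.** Consider the square linear system in $(v,\lambda)\in\mathbb R^n\times\mathbb R^k$,
$$
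(I_n+pG\nabla V\nabla V^{\mathsf T})v-GU\lambda=f-pG\nabla\overline V,\qquad
\nabla h_i^{\mathsf T}v=-\alpha(h_i),\ \ i\in I. \tag{9}
$$
A solution of the homogeneous system has $v\in\mathcal T$. Applying $\Pi$ gives $Rv=0$, so $v=0$ and then $\lambda=0$. Thus (9) has a unique solution, which depends smoothly on $(x,V(x),\nabla V(x))$.

At $x_e$ this solution is $v=0$, with the multipliers of (4). It satisfies $\lambda_i>0$ for $i\in I$, $\gamma(V)+\nabla V^{\mathsf T}v>0$, and $\nabla h_j^{\mathsf T}v+\alpha(h_j)>0$ for $j\notin I$. These strict inequalities persist for $x$ near $x_e$ and for $V_\phi$ in place of $V$. The solution of (9) therefore satisfies (5), and $v=f_{cl}$.

On $\Sigma$ we have $v\in\mathcal T$, and applying $\Pi$ to (9) gives (8). Finally, $v=0$ forces $h_i=0$ for $i\in I$. $\square$

## 4 Stability of Equilibrium Points as a Function of the CLF

Let $x_e$ be a regular equilibrium with multipliers $\lambda_e$, and let the columns of $Q\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal T$ at $x_e$. We identify $\mathcal T$ with $\mathbb R^d$ through $Q$.

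**Definition 3 (Tangential Jacobian).** Let $J_{f_I}$ be the Jacobian of $f_I(\cdot,\lambda_e)$. With all matrices evaluated at $x_e$, set
$$J=Q^{\mathsf T}R^{-1}\Pi J_{f_I}Q,\qquad M=Q^{\mathsf T}R^{-1}G_*Q. \tag{10}$$
We call $J$ the *tangential Jacobian*. The equilibrium is *nondegenerate* if $\det J\ne0$, *linearly unstable* if $J$ has an eigenvalue with positive real part, and *reciprocal* if $JM=MJ^{\mathsf T}$.

By (7), $M$ is symmetric positive semidefinite with range $\mathcal D$.

**Proposition 2 (Stability Test).** *The eigenvalues of $\partial f_{cl}(x_e)$ are $-\alpha'(0)$, repeated $k$ times, and those of $J$. Hence $x_e$ is exponentially stable if and only if $J$ is Hurwitz, and it is unstable if it is linearly unstable.*

*If $V_\phi$ is admissible, $\phi(x_e)=0$ and $\nabla\phi(x_e)=0$, then $x_e$ is a regular equilibrium for $V_\phi$, with tangential Jacobian*
$$J-MH,\qquad H=Q^{\mathsf T}\nabla^2\phi(x_e)Q. \tag{11}$$

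**PROOF.** Differentiating $\dot h_i=-\alpha(h_i)$ gives $U^{\mathsf T}\partial f_{cl}=-\alpha'(0)U^{\mathsf T}$ at $x_e$. So $\mathcal T$ is invariant, and the map induced on $\mathbb R^n/\mathcal T$ is $-\alpha'(0)$ times the identity.

Since $F=\Pi f_I(\cdot,\lambda_e)$ and $f_I(x_e,\lambda_e)=0$, we have $\partial F=\Pi J_{f_I}$ at $x_e$. By (8), $\partial f_{cl}$ restricts to $J$ on $\mathcal T$. The stability claims follow by linearization [10, Theorem 4.7 and Corollary 4.3].

A perturbation as in the statement changes neither (4) nor $R$ at $x_e$, and it replaces $F$ by $F-G_*\nabla\phi$. This gives (11). $\square$

The closed-loop Jacobian was already computed, in another form, in [15, 17]. The test stated there, however, uses the sign of $v^{\mathsf T}J_{f_I}v$ on $\mathcal T$. This omits the factor $R^{-1}\Pi$ and replaces eigenvalues by a quadratic form. Example 1 shows that it can give the wrong answer in either direction.

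By (11), the curvature of the CLF acts on $J$ as a feedback whose gain $H$ must be symmetric. We now describe what such a feedback can achieve. A change of basis acts by
$$(J,M,H)\mapsto(TJT^{-1},\ TMT^{\mathsf T},\ T^{-\mathsf T}HT^{-1}).$$
It conjugates $J-MH$ and preserves reciprocity, and we may use it to make $M=\operatorname{diag}(I_r,0)$.

**Definition 4 (Assignable Polynomials).** Let $\mathcal R=\mathcal D+J\mathcal D+J^2\mathcal D+\cdots$ have dimension $\ell$, and let $\zeta$ be the characteristic polynomial of the map induced by $J$ on $\mathbb R^d/\mathcal R$. If $J\mathcal D\subset\mathcal D$, let $\Omega$ be the skew-symmetric part of the leading $r\times r$ block of $J$ in a basis where $M=\operatorname{diag}(I_r,0)$. It is determined up to orthogonal similarity.

The set $\mathcal P$ consists of the products $\zeta\psi$, where $\psi$ is a real monic polynomial of degree $\ell$, subject to

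- no further condition, if $J\mathcal D\not\subset\mathcal D$;
- the condition $\iota(\psi)\prec_w\iota(\Omega)$, if $J\mathcal D\subset\mathcal D$.

The invariant case of the next lemma is a real version of a theorem of Fan, Amir-Moéz–Horn and Mirsky [3, 11, 13]. The other case uses the chains of Brunovský [4], a linking of chains in the manner of Heymann [9], and a submersion argument of the kind used for output feedback in [18]. Complex symmetric feedback for symmetric transfer functions, a different problem, is treated in [8].

**Lemma 2 (Symmetric Pole Placement).** *The characteristic polynomials of the matrices $J-MH$, $H\in\mathcal S^d$, are exactly the elements of $\mathcal P$.*

**PROOF.** The subspace $\mathcal R$ is invariant under $J-MH$, and the quotient map does not depend on $H$. In a basis adapted to $\mathcal R$, the leading block of $J-MH$ has the same form, with an arbitrary symmetric gain. We may therefore assume $\mathcal R=\mathbb R^d$ and $M=\operatorname{diag}(I_r,0)$.

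**Case 1: $J\mathcal D\subset\mathcal D$.** Then $d=r$, and $X=J-H$ ranges over all real matrices with skew-symmetric part $\Omega$. By unitary triangularization of $X$, the imaginary parts of its eigenvalues form the diagonal of a Hermitian matrix unitarily similar to $\Omega/\mathrm i$. Thus (M1) gives $\iota(X)\prec_w\iota(\Omega)$.

Conversely, let $b=\iota(\psi)\prec_w\iota(\Omega)$. By (M3) and (M2), there is a real symmetric matrix $P$ with eigenvalues $\iota(\Omega)$ and diagonal $w\ge b$. Let $\Omega'=P\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, bordered by a zero row and column if $r$ is odd. The real skew-symmetric matrices $\Omega$ and $\Omega'$ have the same eigenvalues, so they are orthogonally similar.

Group the roots of $\psi$ into pairs, each real or conjugate, with imaginary parts $\pm b_j$. One real root is left over if $r$ is odd. The block
$$\begin{bmatrix}a+c&w_j\\-w_j&a-c\end{bmatrix}$$
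has eigenvalues $a\pm(c^2-w_j^2)^{1/2}$. Since $b_j\le w_j$, suitable real $a,c$ produce the $j$-th pair. Form a block upper triangular matrix with these diagonal blocks and the leftover root. Above the block diagonal, use twice the entries of $\Omega'$. This matrix has skew-symmetric part $\Omega'$ and characteristic polynomial $\psi$.

**Case 2: $J\mathcal D\not\subset\mathcal D$.** Then $d>r$. We proceed in three steps.

*Step 1: reduction to a shift.* Put $\mathcal D_j=\mathcal D+\dots+J^{j-1}\mathcal D$, with $\mathcal D_0=\{0\}$, and $\mathcal K_j=\{v\in\mathcal D:J^jv\in\mathcal D_j\}$. The spaces $\mathcal K_j$ increase from $\{0\}$ to $\mathcal D$, and $J^j$ induces an isomorphism $\mathcal D/\mathcal K_j\to\mathcal D_{j+1}/\mathcal D_j$.

Choose an orthonormal basis $b_1,\dots,b_r$ of $\mathcal D$ adapted to the spaces $\mathcal K_j$, and let $\kappa_i$ be the least $j$ with $b_i\in\mathcal K_j$. The chains
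$$e_{i,j}=J^{j-1}b_i,\qquad1\le j\le\kappa_i,$$
form a basis of $\mathbb R^d$. In this basis $M$ is the coordinate projection onto $\mathcal D$, and $Je_{i,\kappa_i}$ is a combination of vectors $e_{i',j}$ with $j\le\kappa_i$.

Define the shift $S$ by $Se_{i,j}=e_{i,j+1}$ for $j<\kappa_i$ and $Se_{i,\kappa_i}=0$. Let $T_\epsilon e_{i,j}=\epsilon^{j-1}e_{i,j}$. Then $J_\epsilon=\epsilon T_\epsilon^{-1}JT_\epsilon$ tends to $S$ as $\epsilon\to0$, and
$$\epsilon T_\epsilon^{-1}(J-MH)T_\epsilon=J_\epsilon-M(\epsilon T_\epsilon^{\mathsf T}HT_\epsilon).$$
So $\psi$ is attained for $J$ if and only if $\epsilon^d\psi(s/\epsilon)$ is attained for $J_\epsilon$. The latter polynomial tends to $s^d$. By the implicit function theorem, it suffices to find $H_0$ such that $X=S-MH_0$ is nilpotent and the map from $H$ to the characteristic polynomial of $S-MH$ is a submersion at $H_0$.

*Step 2: construction of $X$.* At least one chain has length two or more. List the chains of length one first, and then the others, one chain after another. Let the first long chain begin at position $a\geq1$. Define $X$ to have

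- ones on the whole subdiagonal;
- ones at the positions $(j,j+1)$ with $j<a$;
- a vector $w\in\mathbb R^a$ in the first $a$ entries of column $a+1$;

and zeros elsewhere. The nonzero rows of $X-S$ correspond to basis vectors in $\mathcal D$, and its $\mathcal D\times\mathcal D$ block is symmetric. Hence $X=S-MH_0$ for some symmetric $H_0$.

Let $P$ be the leading $a\times a$ block of $X$, and let $e_a$ be the last coordinate vector of $\mathbb R^a$. Then
$$\det(sI-X)=s^{d-a-1}\big(s\det(sI-P)-e_a^{\mathsf T}\operatorname{adj}(sI-P)\,w\big).$$
As $P$ is tridiagonal with unit off-diagonal entries, the entries of $e_a^{\mathsf T}\operatorname{adj}(sI-P)$ are monic polynomials of degrees $0,\dots,a-1$. As $\operatorname{tr}P=0$, the polynomial $s\det(sI-P)-s^{a+1}$ has degree less than $a$. We can therefore choose $w$ so that $X$ is nilpotent.

*Step 3: submersion.* By Newton's identities, we may use $\operatorname{tr}\big((S-MH)^j\big)$, $j=1,\dots,d$, as coordinates for the characteristic polynomial. Suppose their differentials at $H_0$ are linearly dependent. Then there is a nonzero real polynomial $q$ of degree less than $d$ with $\operatorname{tr}(q(X)MH)=0$ for all symmetric $H$. That is, $q(X)M$ is skew-symmetric.

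It follows that $q(X)$ leaves $\mathcal D$ invariant and is skew-symmetric on $\mathcal D$. Its only eigenvalue is the real number $q(0)$, so it vanishes on $\mathcal D$. But $X$ is upper Hessenberg with unit subdiagonal, so the first basis vector, which lies in $\mathcal D$, is cyclic for $X$. This forces $q=0$, a contradiction. $\square$

To change the spectrum without creating equilibria, we need a path of gains along which $J-MH$ stays invertible.

**Lemma 3 (Connectedness).** *If $\det J\ne0$ and $JM\ne MJ^{\mathsf T}$, then the open set*
$$\mathcal U=\{H\in\mathcal S^d:\Delta(H)>0\},\qquad\Delta(H)=\frac{\det(J-MH)}{\det J},$$
*is connected.*

**PROOF.** We begin with a fact about a nonsymmetric $K\in\mathbb R^{2\times2}$: each of the two sets $\{T\in\mathcal S^2:\pm\det(I-TK)>0\}$ is connected. If $\det K=0$, the function is affine in $T$ and the sets are convex. Otherwise, write
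$$K^{-1}-T=\begin{bmatrix}t_1+t_2&t_3+\omega\\t_3-\omega&t_1-t_2\end{bmatrix},$$
where $\omega\ne0$ is fixed and $(t_1,t_2,t_3)$ ranges over $\mathbb R^3$. Then $\det(I-TK)=(t_1^2+\omega^2-t_2^2-t_3^2)\det K$. The sets are the two sides of a hyperboloid of one sheet, and each is connected.

Where $\Delta(H)\ne0$, put $\Gamma_H=(J-MH)^{-1}M$. For $W\in\mathbb R^{d\times j}$ and $T\in\mathcal S^j$,
$$\Delta(H+WTW^{\mathsf T})=\Delta(H)\det(I-TW^{\mathsf T}\Gamma_HW). \tag{12}$$
The matrix $\Gamma_0$ is not symmetric, because $J(\Gamma_0-\Gamma_0^{\mathsf T})J^{\mathsf T}=MJ^{\mathsf T}-JM$. Taking $H=0$ and $j=2$ with $W^{\mathsf T}\Gamma_0W\neq0$ in (12) shows that $\Delta$ is not constant. The derivative of $\Delta$ at $H$ in the direction $E$ is $-\Delta(H)\operatorname{tr}(\Gamma_HE)$. Hence some $\Gamma_H$ is not skew-symmetric.

Take two points $H_0,H_d\in\mathcal U$. By the spectral theorem, we can join them by steps $H_j=H_{j-1}+t_jv_jv_j^{\mathsf T}$, $j=1,\dots,d$. Consider the quantities
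$$\Delta(H_j),\qquad v_j^{\mathsf T}\Gamma_{H_j}v_j,\qquad v_j^{\mathsf T}(\Gamma_{H_j}-\Gamma_{H_j}^{\mathsf T})v_{j+1},$$
the last for $j<d$. They are rational functions of $H_0$, the $t_j$ and the $v_j$. None vanishes identically, as one sees by setting all $t_j=0$ and using the previous paragraph. After a small perturbation, which keeps $H_0$ and $H_d$ in their components of $\mathcal U$, we may assume that all of them are nonzero.

By (12), $\Delta$ is affine and nonconstant on the line $L_j=H_j+\mathbb Rv_jv_j^{\mathsf T}$, which contains $H_{j-1}$. So $L_j\cap\mathcal U$ is a nonempty ray. The lines $L_j$ and $L_{j+1}$ both lie in $H_j+W\mathcal S^2W^{\mathsf T}$, where $W=[\,v_j\ \ v_{j+1}\,]$. This affine space meets $\mathcal U$ in a connected set, by (12) and the $2\times2$ fact. Hence all the rays lie in one component of $\mathcal U$, which contains $H_0$ and $H_d$. $\square$

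We can now prove the main theorem.

**Theorem 1 (Spectra of Boundary Equilibria).** *Under Assumption 1, let $x_e$ be a regular equilibrium for an admissible CLF $V$.*

*(i) As $\widetilde V$ ranges over the admissible CLFs with the same value and gradient as $V$ at $x_e$, the characteristic polynomial of the tangential Jacobian at $x_e$ ranges over exactly $\mathcal P$.*

*(ii) Suppose that $x_e$ is nondegenerate and not reciprocal. For $\chi\in\mathcal P$ with $\chi(0)\ne0$, the following are equivalent.*

- *(a) $\chi(0)\det(-J)>0$.*
- *(b) For every $\epsilon>0$ there is a smooth $\phi$, supported within distance $\epsilon$ of $x_e$, with $\|\phi\|_{C^1}<\epsilon$, $\phi(x_e)=0$ and $\nabla\phi(x_e)=0$, such that $V_\phi$ is admissible, has the same equilibria as $V$, and gives the tangential Jacobian at $x_e$ the characteristic polynomial $\chi$.*

**PROOF.** Translate $x_e$ to the origin.

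(i) By (11) and Lemma 2, only elements of $\mathcal P$ occur. Given $H\in\mathcal S^d$, take a cutoff $\sigma$ equal to one near the origin, and let $\phi(x)=\frac12\sigma(x/\rho)\,x^{\mathsf T}QHQ^{\mathsf T}x$. Then $\|\phi\|_{C^1}=O(\rho)$. Since $L_gV(x_e)\ne0$, Remark 1 shows that $V_\phi$ is admissible for small $\rho$. Its tangential Jacobian is $J-MH$, so every element of $\mathcal P$ occurs.

(ii) Use $y=Q^{\mathsf T}x$ as a chart on $\Sigma$, so that $x=Qy+O(\|y\|^2)$. Put
$$\Phi_\phi(y)=Q^{\mathsf T}R(x_e)^{-1}\big(F(x)-G_*(x)\nabla\phi(x)\big).$$
The vector in parentheses is tangent to $\Sigma$, and $Q^{\mathsf T}R(x_e)^{-1}$ is injective on the tangent spaces near $x_e$. By Lemma 1, for $C^1$-small $\phi$, the equilibria in a fixed neighborhood of $x_e$ are exactly the zeros of $\Phi_\phi$.

Assume (b), and take $\epsilon$ small. The maps $\Phi_\phi$ and $\Phi_0$ agree on the boundary of a small ball, in which each vanishes only at the origin. Their Brouwer degrees on this ball are equal, so $\det(J-MH)$ and $\det J$ have the same sign. This is (a).

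Assume (a). By Lemma 2, $\chi$ is the characteristic polynomial of some $J-MH_1$, and $H_1\in\mathcal U$ by (a). By Lemma 3, there is a smooth path $H:\mathbb R\to\mathcal U$ with $H(t)=0$ for $t\le0$ and $H(t)=H_1$ for $t\ge1$. By compactness, there is $c>0$ with $\|(J-MH(t))y\|\ge c\|y\|$ for all $t$ and $y$.

We traverse this path slowly on a logarithmic scale, a standard device in $C^1$ perturbation theory. For $\eta,\rho\in(0,1)$, define
$$\phi(x)=\tfrac12x^{\mathsf T}QH(t(x))Q^{\mathsf T}x,\qquad t(x)=\eta\log\frac{\rho}{\|x\|},\qquad\phi(0)=0. \tag{13}$$
This function vanishes for $\|x\|\ge\rho$ and equals $\frac12x^{\mathsf T}QH_1Q^{\mathsf T}x$ near the origin, so it is smooth. Its gradient is
$$\nabla\phi(x)=QH(t(x))Q^{\mathsf T}x+e(x),\qquad\|e(x)\|\le\tfrac\eta2\max_t\|H'(t)\|\,\|x\|.$$
Thus $\|\phi\|_{C^1}=O(\rho)$. There is also a constant $C$, independent of $\eta$ and $\rho$, such that for small $y\neq0$,
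$$\big\|\Phi_\phi(y)-(J-MH(t(x)))y\big\|\le C(\eta+\|y\|)\|y\|.$$
Choose $\eta$ and $\rho$ small, with $C(\eta+\rho)<c$. Then neither $\Phi_\phi$ nor $\Phi_0$ vanishes for $0<\|x\|\le\rho$. The controller is unchanged for $\|x\|>\rho$, so the equilibria are those of $V$. For small $\rho$, the CLF $V_\phi$ is admissible by Remark 1, and its tangential Jacobian at $x_e$ is $J-MH_1$. $\square$

**Corollary 1 (Destabilization).** *A regular, nondegenerate, nonreciprocal equilibrium can be made linearly unstable by a perturbation as in Theorem 1(ii)(b).*

**PROOF.** If $\ell\le1$, then $J\mathcal D\subset\mathcal D$ and $\Omega=0$, so the equilibrium is reciprocal. Hence $\ell\ge2$. The two polynomials $\psi=(s-1)(s\pm1)(s+1)^{\ell-2}$ have real roots, so $\zeta\psi\in\mathcal P$ for both. Since $\zeta(0)\ne0$, one of these products satisfies (a). $\square$

Theorem 1 separates three situations. If $J\mathcal D\not\subset\mathcal D$, the curvature of the CLF places all the controllable modes freely. If $J\mathcal D\subset\mathcal D$, their real parts are free, but their imaginary parts are limited by $\Omega$, and they are real in the reciprocal case. If $r=0$, as for any single-input system, the CLF has no effect on the spectrum.

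The $C^1$ norm in Corollary 1 cannot be replaced by the $C^2$ norm, since exponentially stable regular equilibria persist under $C^2$-small changes of $V$.

## 5 CLF Compatibility

We turn to the question of [15] for general nonlinear systems. The following definition is more demanding than the one used there: all barriers are imposed together, and instability must be visible in the linearization.

**Definition 5 (Strict Compatibility).** An admissible CLF is *strictly compatible* if all its undesirable equilibria are regular and linearly unstable. An admissible CLF $V$ is *approximable* if, for every $\epsilon>0$, some strictly compatible $\widetilde V$ agrees with $V$ outside a compact set not containing $x_0$ and satisfies $\|\widetilde V-V\|_{C^1}<\epsilon$.

**Assumption 2.** The matrix $g(x)$ has constant rank $m$.

### 5.1 Rigid Points

Corollary 1 leaves the reciprocal equilibria undecided. They are settled by the geometry of the *rest set*
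$$\mathcal Z=\{x\in\Sigma:f(x)\in\operatorname{Im}g(x)\},$$
which we consider near points where $g^{\mathsf T}U$ has rank $k$. Locally, choose a smooth $Y(x)\in\mathbb R^{(n-m)\times n}$ with kernel $\operatorname{Im}g(x)$, and put $\beta=Yf$. Then $\mathcal Z=\{x\in\Sigma:\beta(x)=0\}$.

A number $s\in\mathbb C$ is an *invariant zero at $x\in\mathcal Z$* if $(sY-\partial\beta)Q$ does not have full row rank at $x$. Here the columns of $Q$ span $\mathcal T$ at $x$. This is the usual notion for the plant linearized at $x$, with outputs $h_i$, $i\in I$. It does not depend on the choice of $Y$, because $\beta(x)=0$. If $0$ is not an invariant zero at $x$, then near $x$ the set $\mathcal Z$ is a manifold of dimension $r=m-k$, with tangent space $\mathcal T\cap\ker\partial\beta$.

**Definition 6 (Rigid Point).** A point of $\mathcal Z$ at which $0$ is not an invariant zero is *rigid* if the following hold on some neighborhood of it in $\mathcal Z$.

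- **(R1)** The tangent space of $\mathcal Z$ equals $\mathcal D$.
- **(R2)** The one-form $\theta(w)=w^{\mathsf T}G^+f$ is closed on $\mathcal Z$.
- **(R3)** No invariant zero has positive real part.

Rigidity depends only on the plant and the barriers. For $m=1$ it reduces to (R3). For $m=n$ it says that $G^{-1}f$ restricts to a locally exact one-form on $\Sigma$, which is always the case for driftless systems.

**Lemma 4 (Gradient Structure).** *Under Assumption 2, let $x_e$ be a regular equilibrium for an admissible $V$.*

*(i) The invariant zeros at $x_e$ are the roots of $\zeta$. If $0$ is not one of them, then $\mathcal Z$ has tangent space $\mathcal D$ at $x_e$ if and only if $J\mathcal D\subset\mathcal D$.*

*(ii) Suppose that $0$ is not an invariant zero at $x_e$ and that (R1) holds near $x_e$. Define a Riemannian metric on $\mathcal Z$ by $\mu(v,w)=w^{\mathsf T}G^+v+p(\nabla V^{\mathsf T}v)(\nabla V^{\mathsf T}w)$. Near $x_e$, the field $f_{cl}$ is tangent to $\mathcal Z$, and*
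$$\mu(f_{cl},\cdot)=\theta-p\,d\overline V\quad\text{on }\mathcal Z. \tag{14}$$
*Moreover, $x_e$ is reciprocal if and only if $d\theta=0$ at $x_e$.*

**PROOF.** (i) Since $\mathcal T+\operatorname{Im}g=\mathbb R^n$, the matrix $YQ$ is onto, and its kernel is $\mathcal D$. Differentiating $Yf_{cl}=\beta$ at $x_e$ gives $YQJ=(\partial\beta)Q$. Hence $(sY-\partial\beta)Q=YQ(sI-J)$. This loses row rank exactly when $J$ has a left eigenvector for $s$ that annihilates $\mathcal D$, that is, when $\zeta(s)=0$. The same identity shows that $\partial\beta$ vanishes on $\mathcal D$ exactly when $J\mathcal D\subset\mathcal D$. As $\mathcal Z$ and $\mathcal D$ have the same dimension, the second claim follows.

(ii) On $\mathcal Z$ we have $f_{cl}\in\mathcal T\cap\operatorname{Im}g=\mathcal D$. For $w\in\mathcal D$, the relations $w^{\mathsf T}G^+G=w^{\mathsf T}$ and $w^{\mathsf T}U=0$ give
$$w^{\mathsf T}G^+\Pi=w^{\mathsf T}G^+,\qquad w^{\mathsf T}G^+G_*=w^{\mathsf T}.$$
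Hence $\mu(v,w)=w^{\mathsf T}G^+Rv$, and (14) follows from (8).

The same relations give $\mu(M\xi,w)=\xi^{\mathsf T}w$ at $x_e$. Therefore $\xi_2^{\mathsf T}JM\xi_1=\mu(JM\xi_1,M\xi_2)$, and $x_e$ is reciprocal exactly when $\mu(Jv,w)$ is symmetric in $v,w\in\mathcal D$. Taking the exterior derivative of (14) at the zero $x_e$ of $f_{cl}$ gives $\mu(Jv,w)-\mu(Jw,v)=d\theta(v,w)$. $\square$

**Theorem 2 (Removability of Stable Equilibria).** *Under Assumptions 1–2, let $V$ be admissible. Let $x_e$ be a regular, nondegenerate equilibrium that is not linearly unstable, for instance a regular equilibrium that is exponentially stable.*

*(i) If $x_e$ is not rigid, then for every $\epsilon>0$ there is a smooth $\phi$, supported within distance $\epsilon$ of $x_e$ and with $\|\phi\|_{C^1}<\epsilon$, with the following property. The CLF $V_\phi$ is admissible, and its equilibria are those of $V$, except that $x_e$ is replaced by a single regular, linearly unstable equilibrium.*

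*(ii) If $x_e$ is rigid, then there is a ball about $x_e$ such that every admissible CLF sufficiently $C^1$-close to $V$ on this ball has in it a regular equilibrium that is not linearly unstable.*

**PROOF.** By Lemma 4(i), $0$ is not an invariant zero at $x_e$.

(i) Choose a closed ball about $x_e$, of radius less than $\epsilon$ and as in Lemma 1, in which $L_gV\ne0$ and $x_e$ is the only equilibrium. Let $\sigma$ be a cutoff supported in this ball and equal to one near $x_e$. For $a\in\mathbb R^n$, put $\phi_a(x)=\sigma(x)a^{\mathsf T}(x-x_e)$.

For small $a$, the CLF $V_{\phi_a}$ is admissible. By (8), the implicit function theorem and compactness, it has exactly one equilibrium $x(a)$ in the ball. This equilibrium is regular and nondegenerate.

Every $x\in\mathcal Z$ close to $x_e$ arises in this way. Indeed, $F(x)\in\mathcal D=\operatorname{Im}G_*(x)$, so $x=x(a)$ for $a=G_*(x)^+F(x)$. This vector tends to zero as $x\to x_e$, because $G_*$ has constant rank.

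If $x(a)$ is linearly unstable for arbitrarily small $a$, we take $\phi=\phi_a$. If $x(a)$ is nonreciprocal for arbitrarily small $a$, we add to $\phi_a$ the perturbation given by Corollary 1.

Otherwise, for all small $a$, the equilibrium $x(a)$ is reciprocal and not linearly unstable. Reciprocity implies $J\mathcal D\subset\mathcal D$, so Lemma 4(i) gives (R1) and (R3) near $x_e$. Lemma 4(ii) then gives (R2). Thus $x_e$ is rigid, contrary to the hypothesis.

(ii) By (R2) and the Poincaré lemma, $\theta=-d\Psi$ on $\mathcal Z$ near $x_e$. Write a nearby CLF as $V_\phi$, and put $W_\phi=\Psi+p\overline V+\phi$ on $\mathcal Z$. Identity (14) was derived from (8), so it holds for $V_\phi$ on a fixed neighborhood of $x_e$. It says that the closed loop on $\mathcal Z$ is the negative gradient flow of $W_\phi$, for the metric $\mu$ formed with $V_\phi$.

Each critical point of $W_\phi$ in this neighborhood is therefore a regular equilibrium. Its tangential Jacobian leaves $\mathcal D$ invariant and satisfies
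$$\mu(Jv,w)=-\operatorname{Hess}W_\phi(v,w),\qquad v,w\in\mathcal D. \tag{15}$$
The remaining eigenvalues are invariant zeros, by Lemma 4(i).

For $\phi=0$, the eigenvalues on $\mathcal D$ at $x_e$ are real by (15), and they are negative by hypothesis. Hence $x_e$ is a strict local minimum of $W_0$. For uniformly small $\phi$, the function $W_\phi$ then has a local minimum near $x_e$. Its Hessian there is positive semidefinite, so (15) and (R3) show that this equilibrium is not linearly unstable. $\square$

### 5.2 Compatibility with All Barriers

**Assumption 3.** The sets $\{h_i=0\}$ are compact and pairwise disjoint. Each barrier is strict, that is, $L_fh_i>0$ wherever $h_i=0$ and $L_gh_i=0$.

At a point of $\partial\mathcal C$, write $h$ for the barrier that vanishes there. From now on, $\mathcal Z$ denotes the whole rest set $\{x\in\partial\mathcal C:f\in\operatorname{Im}g\}$. It is compact by Assumptions 2–3. Also $L_gh\ne0$ on $\mathcal Z$, since $L_gh=0$ would imply $L_fh=0$ there.

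**Theorem 3 (Density of Compatible CLFs).** *Let Assumptions 1–3 hold. Suppose that $f\not\equiv0$, that an admissible CLF exists, and that $0$ is not an invariant zero at any point of $\mathcal Z$. Then every admissible CLF is approximable if and only if $\mathcal Z$ contains no rigid point with $L_fh<0$.*

**PROOF.** *Sufficiency.* Every undesirable equilibrium of an admissible CLF has $L_fh<0$. To see this, put $\xi=p\nabla\overline V$. By (4), $f=G(\xi-\lambda\nabla h)$, so $(\xi-\lambda\nabla h)^{\mathsf T}f\ge0$. Hence $\lambda L_fh\le\xi^{\mathsf T}f<0$. By hypothesis, no such equilibrium is rigid.

Let $V$ be admissible. Its set of undesirable equilibria is
$$\mathcal E=\{x\in\mathcal Z:F=0,\ \ p\nabla h^{\mathsf T}G\nabla\overline V\ge L_fh\}, \tag{16}$$
which is compact. Choose a cutoff $\sigma$, supported in $\{x\ne x_0:L_gV\ne0\}$, that equals one on an open neighborhood $\mathcal N$ of $\mathcal E$. We may assume $L_gh\ne0$ on $\mathcal N\cap\partial\mathcal C$. Put $\phi_a(x)=\sigma(x)a^{\mathsf T}x$. For small $a$, the CLF $V_{\phi_a}$ is admissible. By (16) and compactness of $\mathcal Z$, all its undesirable equilibria lie in $\mathcal N$.

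Consider the family of tangent fields $F-G_*a$ on $\mathcal N\cap\partial\mathcal C$. Any zero $x$ of one of them lies in $\mathcal Z$. There, the derivative in $a$ has range $\mathcal D$. The derivative in $x$, composed with $Y$, is the surjective map $\partial\beta|_{\mathcal T}$. Since $\mathcal D=\mathcal T\cap\ker Y$, the joint derivative maps onto $\mathcal T$.

The parametric transversality theorem [7] states that almost every member of a jointly transversal family is transversal. So for almost every small $a$, all undesirable equilibria of $V_{\phi_a}$ are nondegenerate. They form a compact discrete set and are therefore finitely many. Apply Theorem 2(i), in disjoint balls, to those that are not linearly unstable. The resulting CLF is strictly compatible and arbitrarily $C^1$-close to $V$.

*Necessity.* Let $x_*$ be rigid with $L_fh(x_*)<0$, and let $V$ be admissible. We first modify $V$ so that $x_*$ becomes an equilibrium. At $x_*$, put
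$$\xi_0=p\nabla\overline V,\qquad\xi_1=G^+f+\lambda\nabla h,$$
with $\lambda>0$ so large that $\xi_1^{\mathsf T}f<0$. Then $f-G\xi_1+\lambda G\nabla h=0$. Choose $c>0$ such that both $\xi_0^{\mathsf T}f$ and $\xi_1^{\mathsf T}f$ are at most $-c$.

Take flow-box coordinates $(t,z)$ centered at $x_*$, in which $f=\partial/\partial t$, and write $\xi_1-\xi_0=a\,dt+b^{\mathsf T}dz$ with $a\in\mathbb R$. Given $\eta>0$, choose a smooth compactly supported $\tau$ with $\tau(0)=0$, $\tau'(0)=1$ and $-\eta\le\tau'\le1$. With fixed cutoffs $\sigma_1,\sigma_2$ equal to one near zero, put
$$\phi_1(t,z)=\big(a\tau(t)+\sigma_1(\eta t)\,b^{\mathsf T}z\big)\sigma_2(z).$$
Then $d\phi_1(0)=\xi_1-\xi_0$, and $\partial\phi_1/\partial t$ stays within $O(\eta)$ of the interval with endpoints $0$ and $a$. Fix $\eta$ so that $\xi_0^{\mathsf T}f(x_*)+\partial\phi_1/\partial t\le-c/2$ everywhere.

Let $\phi=\rho\,\phi_1(\cdot/\rho)$. As $\rho\to0$, this function tends to zero uniformly, its support shrinks to $x_*$, and its gradient stays bounded. For small $\rho$, we thus have $L_f(p\overline V+\phi)\le-c/4$ on the support. There we also have $f=gu_*+O(\rho)$ for a constant vector $u_*$, because $x_*\in\mathcal Z$. It follows that $L_gV_\phi\ne0$ on the support. So $V_\phi$ is admissible, and $x_*$ is a regular equilibrium for it by Proposition 1.

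By Theorem 1(i), another admissible CLF gives this equilibrium the characteristic polynomial $\zeta(s)(s+1)^\ell$. By Lemma 4(i) and rigidity, the equilibrium is then nondegenerate and not linearly unstable. Theorem 2(ii) shows that this CLF is not approximable. $\square$

**Remark 2 (Compatibility Does Not Imply Convergence).** Suppose that $x_e$ in Theorem 2(i) is exponentially stable. Then $f_{cl}$ points strictly inward on the boundary of a small ellipsoid about $x_e$. A small perturbation supported inside this ellipsoid leaves it forward invariant. The equilibrium becomes unstable, but an open set of safe trajectories stays trapped near it. Theorem 3 therefore concerns the stability of equilibria only. The proviso in [15] that no other attractors be present cannot be dropped; see also the limit cycles in [12].

### 5.3 Linear Systems with Ellipsoidal Obstacles

**Corollary 2.** *Let $f=Ax$, $g=B$ and $x_0=0$, where $n\ge2$, $A$ is Hurwitz, $(A,B)$ is controllable and $B$ has full column rank $m$. Let the $N\ge1$ barriers be quadratics with positive definite Hessians, defining disjoint closed ellipsoidal obstacles with nonempty interior. Suppose that Assumptions 1 and 3 hold and that an admissible CLF exists.*

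*(i) If $m=1$, every admissible CLF is strictly compatible.*

*(ii) If $2\le m<n$, or if $m=n\ge3$ and $AG\ne GA^{\mathsf T}$, every admissible CLF is approximable.*

*(iii) In the remaining cases, some admissible CLF is not approximable.*

For linear $\gamma$, a large power of a quadratic Lyapunov function of $A$ is admissible. Part (i) is an analogue, in every dimension, of the planar result of [12] for safety filters.

**PROOF.** We first check the hypothesis on invariant zeros. Fix an obstacle, with barrier $h$. By strictness and compactness, $L_fh+\kappa\|L_gh\|^2>0$ on its boundary for large $\kappa$. The field $Ax+\kappa G\nabla h$ then points outward, so it vanishes at an interior point by Brouwer's theorem. Hence the $m$-dimensional subspace $\mathcal L=A^{-1}\operatorname{Im}B$ meets the interior of the obstacle. By convexity, it is transversal to the boundary. Since $\partial\beta=YA$ is onto with kernel $\mathcal L$, its restriction to $\mathcal T$ is onto. So $0$ is not an invariant zero on $\mathcal Z=\mathcal L\cap\partial\mathcal C$.

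(i) Consider an undesirable equilibrium. Choose affine coordinates in which its obstacle is the unit ball, and write the system as $\dot z=Az+a+Bu$, keeping the names of the matrices. Let $y$ be the equilibrium. Then $\|y\|=1$, $Ay+a\in\operatorname{Im}B$ and $y^{\mathsf T}B\ne0$. Since $G_*=0$ and $\Pi B=0$, equation (8) gives $f_{cl}(z)=\Pi(z)A(z-y)$ on the sphere near $y$. Thus $J$ is the restriction of $\Pi A$ to $y^\perp$, where $\Pi=I-By^{\mathsf T}/(y^{\mathsf T}B)$.

Strictness says that $z^{\mathsf T}A(z-y)=z^{\mathsf T}(Az+a)>0$ for every unit vector $z\perp B$. Applying this to $\pm z$ and scaling gives
$$z^{\mathsf T}Az>\|z\|\,|z^{\mathsf T}Ay|\qquad\text{for all nonzero }z\perp B.$$
For nonzero $v\perp y$, put $z=\Pi^{\mathsf T}v$. Then $z\perp B$ and $v=z-(y^{\mathsf T}z)y$, so $z\neq0$ and
$$v^{\mathsf T}\Pi Av=z^{\mathsf T}Az-(y^{\mathsf T}z)\,z^{\mathsf T}Ay>0.$$
All $n-1$ eigenvalues of $J$ therefore have positive real part.

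(ii) By Theorem 3, it suffices to show that no point is rigid.

Let $2\le m<n$. On each obstacle, $\mathcal Z$ is an ellipsoidal hypersurface of $\mathcal L$. The tangent spaces along any nonempty open piece of it span $\mathcal L$. So (R1) would give $\mathcal L\subset\operatorname{Im}B$, and hence $A\operatorname{Im}B=\operatorname{Im}B$. This contradicts controllability.

Let $m=n\ge3$. Then $d\theta$ is the restriction to $\partial\mathcal C$ of a constant two-form, which is nonzero because $G^{-1}A$ is not symmetric. Under (R2), this form would vanish on a nonempty open set of hyperplanes. Since $n-1\ge2$, it would vanish on a nonempty open set of pairs of vectors, and hence identically. This is a contradiction.

(iii) Here $m=n$, so $\mathcal Z=\partial\mathcal C$, and (R1) and (R3) hold. Condition (R2) holds because either $n=2$ or $G^{-1}A$ is symmetric. So every boundary point is rigid. An admissible $V$ has no critical point in an obstacle, so it attains its maximum over the obstacle on the boundary. There $\nabla V$ is a positive multiple of $\nabla h$, which gives $L_fh<0$. Theorem 3 applies. $\square$

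Part (iii) concerns small perturbations only. It does not exclude a compatible CLF far from the given one.

### 5.4 Examples

**Example 1 (Failure of the quadratic-form test).** Let $n=2$, $p=1$, $V=\frac12\|x\|^2$ and $\gamma(s)=2s$. For $c=\pm1$, take
$$
g=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad f=-Gx,\qquad
h=x_1-1+\tfrac12(x-e_1)^{\mathsf T}\begin{bmatrix}10&-2c\\-2c&1+c/2\end{bmatrix}(x-e_1).
$$
The obstacle is an ellipse, $h(0)=4$, and $L_fV<0$ away from the origin. Here $f_I=G(\lambda\nabla h-x-\|x\|^2x)$, so $e_1$ is an equilibrium with $\lambda=2$, $L_gh\neq0$ and tangent vector $e_2$. At this point $R=I_2$, and
$$J_{f_I}e_2=(-3c,-2c)^{\mathsf T},\qquad\Pi J_{f_I}e_2=(0,c)^{\mathsf T}.$$
The quadratic form of [15, Theorem 3] takes the value $-2c$ at $e_2$, whereas $J=c$. For $c=1$, that test declares a saddle asymptotically stable. For $c=-1$, it declares an exponentially stable point unstable.

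**Example 2 (An arbitrary spectrum).** Consider
$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-3x_2-4x_3+u_2,\qquad\dot x_3=x_2+x_3,$$
with $h=\frac12(\|x-2e_1\|^2-1)$. Where $h=0$ and $L_gh=0$, we have $L_fh=1$, so the barrier is strict. Let $V$ be the sum of $x_1^2$ and a quadratic Lyapunov function of the $(x_2,x_3)$ subsystem, and let $\gamma$ be linear with small slope.

The point $3e_1$ is a regular equilibrium. There $\mathcal D=\operatorname{span}\{e_2\}$ is not invariant under $J$, because $\partial\beta\,e_2=1$ for $\beta=x_2+x_3$. By Theorem 1(i), the curvature of the CLF can assign any real monic quadratic as the characteristic polynomial, although only one tangent direction is actuated. By Corollary 2(ii), every admissible CLF for this system is approximable.

**Example 3 (The effect of rotation).** Let $n=3$ and $g=I_3$, take $V,\gamma,p$ as in Example 1, and let
$$f=-x+\omega(0,-x_3,x_2)^{\mathsf T},\qquad h=x_1-1+5(x_1-1)^2+\tfrac14(x_2^2+x_3^2).$$
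At the equilibrium $e_1$, we have $M=I_2$ and $J=\begin{bmatrix}-1&-\omega\\\omega&-1\end{bmatrix}$. The assignable spectra are the real pairs and the conjugate pairs with imaginary parts at most $|\omega|$ in modulus. For $\omega\ne0$, each such pair with positive product, for example $\{1,1\}$, is reached without changing the set of equilibria. For $\omega=0$, the point is rigid, and no CLF sufficiently $C^1$-close to $V$ is strictly compatible.

## 6 Conclusion

At a regular boundary equilibrium, the curvature of an admissible CLF acts on the linearization as a feedback with symmetric gain. We have determined all the spectra that this feedback produces. At a nondegenerate, nonreciprocal equilibrium, the sign of the determinant is the only further restriction on the nondegenerate spectra reached by $C^1$-small local changes that preserve the equilibria.

For input matrices of constant rank, rigidity is the exact obstruction to making an exponentially stable regular equilibrium linearly unstable by a $C^1$-small change of the CLF. Under the assumptions of Theorem 3, this decides when strictly compatible CLFs are dense for nonlinear systems with several barriers. Two problems are not settled here: the existence of compatible CLFs when rigid points are present, and the design of CLFs that remove the trapping regions of Remark 2.
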